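# A Sharp Typical-Time Convergence Rate for the Perturbed Online GALR PCA Algorithm with Non-Gaussian Data in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The online generalized adaptive learning rate (GALR) PCA algorithm makes one step per sample on the running sample covariance matrix. We determine how closely it follows batch PCA when the dimension is comparable with the number of samples and no eigengap is assumed. The inputs are i.i.d., the start is nondegenerate, and each step receives a random perturbation of relative size between $\exp(-\ln^2T)$ and $T^{-6}$. Suppose that the dimension is $O(T)$, and that the input is a linear image of an isotropic vector which is log-concave or has independent coordinates with bounded moments of every order. Then, for every $0<\xi<1$ and with probability tending to one, the relative error of the Rayleigh quotient is at most $T^{-2/3+\varepsilon}$ at all but a polynomially small fraction of the times in $[T,2T]$. White Gaussian inputs show that the exponent $2/3$ is optimal for this kind of rule, and that polynomially vanishing learning rates cannot attain it. The main tool is a two-replica inequality for leading eigenvectors, valid for every distribution with finite second moments.

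**Keywords:** GALR PCA Algorithm, Online Data, Global Convergence, High Dimension, Tracy–Widom Scale

## 1. Introduction

Oja's rule [1] learns a principal component from data that arrive one at a time. Its classical theory needs a learning rate that tends to zero. The deterministic discrete time (DDT) method [2] [3] was developed to study rates that do not. Lv, Yi and Tan [4] used it for an adaptive non-vanishing rate, which Zhu, Ye and Kuang [5] generalized to the GALR algorithm. The theorem of [5] concerns a fixed matrix and $0<\xi<0.8$. Online data are treated there by experiment, with the running covariance matrix of [6]. In fixed dimension, Monnez and Skiredj [7] proved almost sure convergence of related processes that use all past observations.

The purpose of these algorithms is to replace a matrix decomposition when the dimension is large. In that situation the sample covariance matrix is far from its limit, and its leading eigenvector need not settle. The natural question is whether one step per sample keeps up with it.

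Existing theory does not give the accuracy. Bounds for streaming PCA, with an eigengap [8] or without one [9] [10], concern algorithms with linear memory and compare the output with the population matrix. In the spiked model, Oja's single-sample rule needs more than proportionally many samples [11]. Analyses of the power method for a changing matrix treat the changes as errors [12], or require the matrix to decrease [13]. Treating new samples as errors suggests the rate $T^{-1/2}$: in $m$ steps the method resolves relative differences of order $1/m$, while the top eigenvalue moves by $m/T$.

We prove that the rate at typical times is $T^{-2/3}$, for the GALR algorithm with a very small random perturbation and a nondegenerate start.

- Theorem 3 gives the error $T^{\varepsilon}(\Theta/T)^{2/3}$ at most times in $[T,2T]$. It applies to i.i.d. inputs of dimension at most $T^2$, where $\Theta$ bounds a high moment of the influence of one sample.
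- Theorem 4 shows that $\Theta\le T^\varepsilon$ for log-concave and independent-component inputs of dimension $O(T)$, whatever their covariance.
- Theorem 5 gives the matching lower bound, and a worse exponent for polynomially vanishing rates.

For white Gaussian data in proportional dimension, $T^{-2/3}$ is also the Tracy–Widom scale on which the top sample eigenvalue fluctuates [14]. Our upper bound uses neither Gaussian symmetry nor a local law.

Several ideas come from earlier work. Overlaps between partly resampled copies are central in [15]. The resampling threshold of the leading eigenvector was found by local laws for Wigner matrices [16] and for data matrices with independent entries [17]. Lemma 2 below was suggested by the IMS localization formula [18]. The comparison of two nearby runs in Lemma 7 follows the saddle-escape method of [19]. The new ingredients are Lemma 2 and the construction from it of martingales that remain near the top of the spectrum.

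## 2. Oja's Algorithm, the DDT Method and Online Data

### 2.1. Oja's Algorithm and the DDT Method

Let $x_1,x_2,\dots\in\mathbb R^n$ be i.i.d., with $C=E[x_kx_k^\top]$. Oja's rule moves $w$ along $x_kx_k^\top w-(x_k^\top w)^2w$. The DDT method replaces $x_kx_k^\top$ by $C$. The GALR system of [5] is

$$w_k=(1-\xi)w_{k-1}+\xi\frac{Cw_{k-1}}{w_{k-1}^\top(aC+bI)w_{k-1}}.\tag{1}$$

Throughout, $0<\xi<1$, $a,b\ge0$ and $a+b>0$.

### 2.2. Online Data

Put $S_k=\sum_{j\le k}x_jx_j^\top$ and $C_k=S_k/k$. This is formula (64) of [5] for stationary data. Let $\nu_k$ be the largest eigenvalue of $S_k$, and set

$$B_k=I-S_k/\nu_k,\qquad u_k=w_k/|w_k|,\qquad e_k=u_k^\top B_ku_k.\tag{2}$$

Thus $e_k\in[0,1]$ is the relative loss of explained variance against batch PCA on the same samples.

We write $\|\cdot\|_p$ for the $L^p$ norm, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $[J]=\{1,\dots,J\}$.

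## 3. The Online GALR PCA Algorithm

### 3.1. Formulation

The algorithm is

$$w_k'=(1-\xi)w_{k-1}+\xi\frac{C_kw_{k-1}}{w_{k-1}^\top(aC_k+bI)w_{k-1}},\qquad w_k=w_k'+\delta|w_k'|g_k.\tag{3}$$

The $g_k$ are independent and uniform in the unit ball. Section 4.3 shows that the perturbation cannot simply be omitted.

The run starts at a fixed time $k_0\in[1,T]$, from a vector $w_{k_0}$ that may depend on $x_1,\dots,x_{k_0}$. The start is *admissible* if

$$u_{k_0}^\top S_{k_0}u_{k_0}\ge T^{-2},\qquad \big|\ln|w_{k_0}|\big|\le T^{1/4}.$$

For example, $w_1=x_1/|x_1|$ is admissible whenever $|x_1|\ge1/T$. No overlap with a leading eigenvector is required.

We use the following assumptions.

**(A1)** $n\le T^2$, the operator norm of $C$ is $1$, and $\exp(-\ln^2T)\le\delta\le T^{-6}$.

**(A2)** $\|\nu_k-\nu_{k-1}\|_p\le\Theta$ for $T/2\le k\le3T$, and $\|(v^\top x_1)^2\|_p\le\Theta$ for some leading unit eigenvector $v$ of $C$.

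The condition on $C$ is a normalization, since multiplying all $C_k$ and $b$ by one constant does not change (3). Note that $\Theta\ge1$.

Fix $0<\varepsilon<1$ and set

$$q=\lceil36/\varepsilon\rceil,\quad p=4q,\quad\Lambda=T^{3/q},\quad M=\lfloor(T/\Theta)^{2/3}\rfloor,\quad\eta=\Theta\sqrt M,\quad L=\lfloor M\Lambda^{-10}\rfloor.$$

Theorem 3 is trivial unless $(T/\Theta)^{2/3}>T^\varepsilon\ge\Lambda^{12}$, so we assume this. We have $M\eta\le T$ and $M^2/T\le\sqrt M$. In this section $T$ is large, and $c$ denotes positive constants depending only on $\varepsilon,\xi,a,b$.

To describe one step, define

$$\rho_k=u_{k-1}^\top C_ku_{k-1},\qquad r_k=C_ku_{k-1}/\rho_k-u_{k-1},\qquad\sigma_k=|r_k|,\qquad\hat e_k=u_{k-1}^\top B_ku_{k-1},$$

$$\varphi(\rho)=\frac{\rho}{a\rho+b},\qquad t_k=\frac{\xi\varphi(\rho_k)}{(1-\xi)|w_{k-1}|^2},\qquad\theta_k=\frac{t_k}{1+t_k},\qquad\tau_k=\ln t_k.$$

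After an admissible start, every $\rho_k$ is almost surely positive.

**Lemma 1.** *The vector $w_k'$ is a positive multiple of $Q_ku_{k-1}$, where*

$$Q_k=I-\vartheta_kB_k,\qquad\vartheta_k=\frac{\theta_k\nu_k}{(1-\theta_k)k\rho_k+\theta_k\nu_k}\in[\theta_k,1].$$

*With $u_k'=w_k'/|w_k'|$, we have*

$$|Q_ku_{k-1}|^2\le1-\theta_k\hat e_k,\qquad u_k'^\top C_ku_k'\ge\rho_k(1+\theta_k\sigma_k^2),\tag{4}$$

$$\tau_{k+1}=\Psi(\tau_k,\sigma_k)+\ln\frac{\varphi(\rho_{k+1})}{\varphi(\rho_k)}-2\ln|u_k'+\delta g_k|,\tag{5}$$

*where $\Psi(\tau,\sigma)=\tau-\ln\big[(1-\xi)^2\big((1+e^\tau)^2+e^{2\tau}\sigma^2\big)\big]$.*

**Proof.** We have $r_k\perp u_{k-1}$ and

$$w_k'=(1-\xi)(I+t_kC_k/\rho_k)w_{k-1}=(1-\xi)(1+t_k)|w_{k-1}|(u_{k-1}+\theta_kr_k).$$

Dividing the matrix by its top eigenvalue gives $Q_k$, and taking norms gives (5). The first part of (4) follows from $Q_k^2\preceq Q_k$.

Let $y=u_{k-1}+\theta_kr_k$. By Cauchy–Schwarz,
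$$y^\top C_ky\ge(u_{k-1}^\top C_ky)^2/\rho_k=\rho_k(1+\theta_k\sigma_k^2)^2.$$
Since $|y|^2\le1+\theta_k\sigma_k^2$, the second part follows. □

### 3.2. Boundedness

Let $\tau_*=\ln(\xi/(1-\xi))$ and $\pi_k=\min(1,\sigma_k^2)+\mathbf 1\{|\tau_k-\tau_*|>1\}$.

**Theorem 1.** *Assume (A1). If the start is admissible and $\nu_{3T}\le T^4$, then*
$$\sum_{k_0<k<3T}\pi_k\le cT^{1/4}.$$

**Proof.** Neither a new sample nor an unperturbed step decreases $|S^{1/2}u|$. A perturbation changes it by at most $2\delta T^2$. It therefore stays above $1/(2T)$.

Put $\mu_k=\ln(k\rho_k)$. Then $|\mu_k|\le c\ln T$, and (4) gives
$$\mu_{k+1}-\mu_k\ge\ln(1+\theta_k\sigma_k^2)-T^{-2}.$$
Consequently

$$\sum_k\big(|\mu_{k+1}-\mu_k|+\ln(1+\theta_k\sigma_k^2)\big)\le c\ln T.\tag{6}$$

The map $\Psi(\cdot,0)$ fixes $\tau_*$ and has derivative $(1-e^\tau)/(1+e^\tau)$. Also, $\ln\varphi$ is 1-Lipschitz in $\ln\rho$. Hence (5) gives

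$$|\tau_{k+1}-\tau_*|\le|\tau_k-\tau_*|-c\min(1,|\tau_k-\tau_*|)+\ln(1+\theta_k\sigma_k^2)+|\mu_{k+1}-\mu_k|+\tfrac1k+4\delta.$$

Sum this, using (6) and $|\tau_{k_0+1}|\le cT^{1/4}$. At most $cT^{1/4}$ times have $|\tau_k-\tau_*|>1$. At the other times $\theta_k$ is bounded below, so (6) bounds the sum of $\min(1,\sigma_k^2)$. □

### 3.3. A Two-Replica Inequality

This subsection and the next concern the data alone.

For a finite index set $H$, let $x_H=(x_j)_{j\in H}$ and $S_H=\sum_{j\in H}x_jx_j^\top$. Let $\nu_H$ be the top eigenvalue of $S_H$, and let $P_H$ be the projector onto its eigenspace, divided by its rank.

Let $\omega$ be a symmetric $\{0,1\}$-valued function of $J$ samples. For $|H|=J$, put $W_H=\omega(x_H)P_H$. Define

$$U_l=E[W_{[J]}\mid x_{[l]}],\qquad\mathcal E_l=E\langle U_l,(\nu_lI-S_l)U_l\rangle\ge0.$$

The martingale $U_l$ predicts the leading direction at time $J$. The energy $\mathcal E_l$ measures how far this prediction is from the top of the spectrum at time $l$.

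For $1\le m\le J$, let $H_1,H_2$ be independent uniform $J$-subsets of $[J+m]$, independent of the data. Put

$$H_0=H_1\cap H_2,\qquad O=[J+m]\setminus(H_1\cup H_2),\qquad\Delta=\nu_{J+m}+\nu_{H_0}-\nu_{H_1}-\nu_{H_2}.$$

Let $\gamma=E\langle W_{H_1},W_{H_2}\rangle$. Given the sets and $x_{H_0}$, the two replicas $W_{H_1},W_{H_2}$ are i.i.d. Hence

$$\gamma=E\|U_{|H_0|}\|_F^2\ge\|U_0\|_F^2\ge P(\omega=1)^2/n.\tag{7}$$

**Lemma 2.** *For all i.i.d. inputs with finite second moments,*

$$E\,\mathcal E_{|H_0|}\le E\big[\langle W_{H_1},W_{H_2}\rangle\Delta\big].$$

**Proof.** We have $S_{J+m}+S_{H_0}=S_{H_1}+S_{H_2}+S_O$ and $S_HW_H=\nu_HW_H$. Therefore

$$\langle W_{H_1},W_{H_2}\rangle\Delta=\langle W_{H_1},(\nu_{H_0}I-S_{H_0})W_{H_2}\rangle+\langle W_{H_1},S_OW_{H_2}\rangle+\langle W_{H_1},(\nu_{J+m}I-S_{J+m})W_{H_2}\rangle.$$

Condition first on the sets and on $x_{H_0\cup O}$. The replicas are then i.i.d., so the first term has mean $E\,\mathcal E_{|H_0|}$ and the second has nonnegative mean.

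For the third term, condition instead on all the data. The replicas are again i.i.d., and the middle matrix is positive semidefinite. This term also has nonnegative mean. □

Write $D_{J,m}=\nu_{J+m}-2\nu_J+\nu_{J-m}$.

**Lemma 3.** *Assume (A2). For $3T/4\le J\le5T/2$ and $1\le m\le M$, there is a symmetric function $F_{J,m}$ of $J$ samples such that*

$$\|D_{J,m}-F_{J,m}(x_{[J]})\|_p\le c\eta.\tag{8}$$

*If $f$ is a real number and $F_{J,m}\le f$ wherever $\omega=1$, then*

$$E\,\mathcal E_{|H_0|}\le f\gamma+c\eta\gamma^{1-1/p}.\tag{9}$$

**Proof.** By (A2), replacing one sample changes each top eigenvalue considered here by at most $2\Theta$ in $L^p$. By Burkholder's inequality, averaging over at most $m$ samples changes it by at most $c\Theta\sqrt m\le c\eta$. In particular,

$$\|\nu_H-\nu_{H'}\|_p\le c\eta\qquad\text{if }|H|=|H'|\text{ and }|H\setminus H'|\le m,\tag{10}$$

because both eigenvalues have the same conditional mean given $x_{H\cap H'}$.

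Let $F_{J,m}$ be $E[\nu_{J+m}\mid x_{[J]}]-2\nu_J$ plus the average of $\nu_H$ over the $(J-m)$-subsets $H$ of $[J]$. The two preceding bounds give (8).

Now choose a uniform $(J-m)$-subset $H$ of $H_0$. The number $|H_0\setminus H|=|O|$ is hypergeometric with mean $m^2/(J+m)$. Thus
$$\|\nu_{H_0}-\nu_H\|_p\le c\Theta(1+m^2/T)\le c\eta.$$
Together with (10), this shows that $\Delta$ is within $c\eta$ of $\nu_{J+m}-2\nu_{H_1}+\nu_H$ in $L^p$.

The chain $H\subset H_1\subset[J+m]$ is uniformly distributed, so (8) gives $\|\Delta-F_{J,m}(x_{H_1})\|_p\le c\eta$. Since $0\le\langle W_{H_1},W_{H_2}\rangle\le1$, Lemma 2 and Hölder's inequality give (9). □

**Lemma 4.** *Under (A1) and (A2),*

$$\sum_{J=T}^{2T}P\Big(\max_{m\le M}F_{J,m}>\Lambda^2\eta\Big)\le cT/\Lambda.$$

**Proof.** For $s>0$, apply (9) with $\omega=\mathbf 1\{F_{J,m}<-s\}$. Its left side is nonnegative, so $\gamma\le(c\eta/s)^p$. By (7),
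$$P(F_{J,m}<-s)\le\sqrt n\,(c\eta/s)^{p/2}.$$
With (8), the negative part of $D_{J,m}$ therefore has $L^{p/4}$ norm at most $c\eta T^{2/p}$.

Let $Y$ be the maximum of these negative parts over the range of Lemma 3. There are at most $T^2$ pairs, so $EY\le c\eta T^{10/p}\le c\eta\Lambda$.

Fix $J\in[T,2T]$. Let $j\in[0,M]$ maximize $D_{J,j}$, and put $s=M-j$. Then
$$D_{J,M}+D_{J,|j-s|}-2D_{J,j}=D_{J+j,s}+D_{J-j,s}\ge-2Y.$$
Hence $0\le D_{J,j}\le D_{J,M}+2Y$. Using (8) again,
$$E\max_mF_{J,m}^+\le ED_{J,M}+c\eta\Lambda.$$
The sum of $ED_{J,M}$ over $J$ telescopes to at most $\Theta M^2\le T\eta$. Markov's inequality finishes the proof. □

### 3.4. Predictable Leading Directions

Inequality (9) compares the mean energy of $U_l$ with its mean squared norm. Both means could be carried by rare samples, whereas we need a comparison for most samples. We obtain it by removing samples in stages.

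The following lemma is used to bound the norm from below. Its entropy inequality is a special case of the contraction in [20].

**Lemma 5.** *Draw $R$ elements of $[J]$ uniformly without replacement. Let $f\in[0,1]$ be a function of the drawn set, with mean $\Gamma>0$. Let $f_r$ be its conditional mean given the first $r$ draws. Then*

$$P(f_r<\Gamma/2)\le\sqrt{8(r/R)\ln(1/\Gamma)}.$$

**Proof.** Tilt the law of the draws by $f/\Gamma$. Let $\mathcal K_s$ be the relative entropy of the first $s$ draws under this tilt. The tilted law is exchangeable, so
$$\mathcal K_{s+1}-2\mathcal K_s+\mathcal K_{s-1}=\mathcal I_s-\ln\frac{J-s+1}{J-s},$$
where $\mathcal I_s$ is the mutual information of draws $s$ and $s+1$, given the earlier ones.

These two draws are distinct. Independent draws with their common conditional law would coincide with probability at least $1/(J-s+1)$. So the right side is nonnegative, and $\mathcal K_s$ is convex in $s$.

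It follows that $\mathcal K_r\le(r/R)\ln(1/\Gamma)$. Pinsker's inequality gives $E|f_r/\Gamma-1|\le\sqrt{2\mathcal K_r}$, which proves the claim. □

Given a finite family $\mathcal V$ of bounded $\mathbb R^n$-valued martingales of the inputs, call a time $l$ *good* if some $V\in\mathcal V$ has $V_l\ne0$ and

$$E\Big[|V_{l+L}-V_l|^2+\frac1T\sum_{l<j\le l+L}V_j^\top(\nu_jI-S_j)V_j\,\Big|\,x_{[l]}\Big]\le\frac{|V_l|^2}{\Lambda}.\tag{11}$$

Call the other times *bad*.

**Theorem 2.** *Under (A1) and (A2), there is a family $\mathcal V$ for which the expected number of bad times in $[T,2T]$ is at most $cT^{1-1/(5q^2)}$.*

**Proof.** Put
$$K=\lceil T^{1/q^2}\rceil,\qquad R_i=\lfloor MK^{-2q}\rfloor K^{2i}\quad(0\le i\le q),\qquad\chi=(\ln T/K)^{1/4}.$$
Then $M/\Lambda\le R_0\le R_q\le M$. Fix $J\in[T,2T]$.

*Step 1: construction.* Let $\omega_0=\mathbf 1\{\max_mF_{J,m}\le\Lambda^2\eta\}$. Given $\omega_i$, let $U_l^i$ and $\mathcal E_l^i$ be its martingale and energy. Write $U^i(x_H)$ for the symmetric function $U^i_{|H|}$ evaluated at $x_H$.

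For $i<q$, let $\Gamma_i$ be the average of $\langle P_{[J]},U^i(x_H)\rangle$ over the $(J-R_{i+1})$-subsets $H$ of $[J]$. Define
$$\omega_{i+1}=\omega_i\mathbf 1\{\Gamma_i<\Lambda^{-i-1}\},\qquad\mathcal R_i=\{\omega_i=1,\ \omega_{i+1}=0\}.$$
The family $\mathcal V$ consists of the columns of all the $U^i$, for all $J$.

Since $U_l^{i+1}\preceq U_l^i$, at $l=J-R_{i+1}$ we have
$$E\|U_l^{i+1}\|_F^2=E[\omega_{i+1}\langle P_{[J]},U_l^{i+1}\rangle]\le E[\omega_{i+1}\Gamma_i]\le\Lambda^{-i-1}.$$
Therefore

$$E\|U_l^i\|_F^2\le\Lambda^{-i}\qquad(l\le J-R_i,\ 0\le i\le q).\tag{12}$$

In particular $P(\omega_q=1)^2\le n\Lambda^{-q}\le1/T$. By Lemma 4, the probability that no $\mathcal R_i$ occurs is at most $c/\Lambda$, on average over $J$.

*Step 2: energy.* Fix $i<q$ and $2R_i\le m\le2KR_i$. We have $J-|H_0|=m-|O|$, and
$$P(|O|>m/2)\le(4m/T)^{m/2}\le T^{-3}.$$
Thus (12) gives $\gamma\le2\Lambda^{-i}$, and (9) gives $E\,\mathcal E^i_{|H_0|}\le c\eta\Lambda^{2-i}$.

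The variables $J-|H_0|$ for different $m$ can be coupled so that they start from $0$ and increase by $0$ or $1$ at each step. To do so, take $H_1=[J]$ and update $H_2$ by reservoir sampling. With probability at least $1/2$, they visit every integer in $[2R_i,KR_i]$ while $m\in[2R_i,2KR_i]$. Summing over these $m$ gives

$$\sum_{r=2R_i}^{KR_i}\mathcal E^i_{J-r}\le cM\eta\Lambda^{2-i}\le cT\Lambda^{2-i}.\tag{13}$$

Let $\mathcal A_l$ be the left side of (11), summed over the columns of $U^i$. Let $\mathcal W_i=(J-KR_i,J-3R_i]$. Orthogonality of martingale increments, (12) and (13) give
$$\sum_{l\in\mathcal W_i}E\mathcal A_l\le cL\Lambda^{2-i}.$$
Since $L/|\mathcal W_i|\le\Lambda^{-9}$, on average over $l\in\mathcal W_i$ we have

$$P\big(\mathcal A_l>\tfrac14\Lambda^{-i-6}\big)\le c/\Lambda.\tag{14}$$

*Step 3: norm.* For $l\in\mathcal W_i$, let $Z_l$ be the average of $U^i(x_H)$ over the $(J-R_{i+1})$-subsets of $[l]$. By (12), $P(\|Z_l\|_F^2>\Lambda^{1-i})\le1/\Lambda$.

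Condition on the unordered sample, and apply Lemma 5 to the deleted indices, with $R=R_{i+1}$ and $r=J-l\le R/K$. The conditional mean $f_r$ is $\langle P_{[J]},Z_l\rangle$. On $\mathcal R_i$, its mean is $\Gamma_i\ge\Lambda^{-i-1}\ge T^{-3}$. So the event
$$\mathcal R'=\mathcal R_i\cap\{\langle P_{[J]},Z_l\rangle\ge\tfrac12\Lambda^{-i-1}\}$$
satisfies $P(\mathcal R_i\setminus\mathcal R')\le c\chi^2$.

The part of $\mathcal R'$ on which $P(\mathcal R'\mid x_{[l]})<1/\Lambda$ has probability at most $1/\Lambda$. Moreover,
$$\langle U_l^i,Z_l\rangle\ge\tfrac12\Lambda^{-i-1}P(\mathcal R'\mid x_{[l]}).$$
By Cauchy–Schwarz, $\|U_l^i\|_F^2\ge\frac14\Lambda^{-i-5}$ on $\mathcal R_i$, outside an event of probability $c\chi^2$. When this holds and the event in (14) does not occur, some column of $U^i$ satisfies (11).

*Step 4: counting.* Let $f_i(J)$ be the fraction of bad times in $(J-KR_i,J]$. Steps 2 and 3 show that $E[\mathbf 1_{\mathcal R_i}f_i(J)]\le c\chi^2$. With Step 1, the expected number of $J$ for which all $f_i(J)\ge\chi$ is at most $c\chi T$.

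For a fixed $i$, divide the integers into blocks of length $KR_i$. A bad $J$ with $f_i(J)<\chi$ is among the first $\chi KR_i$ bad times of its block. There are at most $c\chi T$ such $J$ in $[T,2T]$. Summing over $i$ proves the theorem. □

### 3.5. Global Convergence

At a good time $l$, take the first $V\in\mathcal V$ that satisfies (11). Scale it so that $h=V_l$ is a unit vector. The next lemma shows that normalized steps nearly conserve the coordinate along $h$, whatever their learning rates.

Let $(\mathcal G_j)_{j\ge l}$ be a filtration such that $\mathcal G_j$ determines $x_{[j]}$ and is independent of later inputs.

**Lemma 6.** *Suppose that $l\ge T$ is good and $\nu_T\ge T/2$. Let $\zeta\in[l,l+L]$ be a stopping time, and let $f_\zeta\neq0$ be a $\mathcal G_\zeta$-measurable vector. For $j>\zeta$, put $f_j=(I-\vartheta_jB_j)f_{j-1}$, with any adapted $\vartheta_j\in[0,1]$. Then*

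$$P\Big(\max_{\zeta\le j\le l+L}|h^\top(f_j-f_\zeta)|>|f_\zeta|/100\ \Big|\ \mathcal G_l\Big)\le c/\Lambda.$$

**Proof.** Scale so that $|f_\zeta|=1$. Then $|f_j|\le1$, and

$$V_j^\top f_j-V_{j-1}^\top f_{j-1}=(V_j-V_{j-1})^\top f_{j-1}-\vartheta_jV_j^\top B_jf_{j-1}.$$

The first terms on the right form a martingale. By (11) and Doob's inequality, its maximum has conditional second moment at most $4/\Lambda$. The same is true of $\max_j|V_j-h|$.

For the second terms, note that
$$\sum_j\vartheta_jf_{j-1}^\top B_jf_{j-1}\le\sum_j(|f_{j-1}|^2-|f_j|^2)\le1.$$
By Cauchy–Schwarz, their absolute sum is at most $(\sum_jV_j^\top B_jV_j)^{1/2}$. By (11), this has conditional second moment at most $2/\Lambda$. Markov's inequality completes the proof. □

It remains to deal with the dependence of the GALR rate on the weight itself.

**Lemma 7.** *Assume (A1). There are constants $\kappa\in(0,1)$ and $c_1$ with the following property. For $T<l\le2T$, let $\mathcal B$ be the event that the start is admissible, $l$ is good, $\nu_T\ge T/2$, and*

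$$\sum_{l<j\le l+L}\pi_j\le\kappa,\qquad\sum_{l<j\le l+L}\hat e_j>c_1\ln^2T.\tag{15}$$

*Then $P(\mathcal B)\le c\Lambda^{-1/2}$.*

**Proof.** *Step 1: two runs.* Resample $h^\top g_l$ conditionally on everything else, and mark the resulting run by a tilde. Conditional independence gives $P(\mathcal B)^2\le P(\mathcal B\cap\tilde{\mathcal B})$.

Put $d=\delta|h^\top(\tilde g_l-g_l)|$. The two coordinates are uniform on a chord of half-length at least $|h^\top g_l|$, and $h^\top g_l$ has density at most $\sqrt n\le T$. Splitting according to whether this half-length exceeds $T^{-3/2}$ gives
$$P(d<\delta T^{-2})\le3T^{-1/2}.$$

Let $\mathcal D_j(y)=y+\delta|y|g_j$. Start from $y_l=u_l'+\delta g_l$ and $\tilde y_l=u_l'+\delta\tilde g_l$, and define

$$y_j=\mathcal D_j(Q_jy_{j-1}),\qquad\tilde y_j=\mathcal D_j\big(m_j|\tilde y_{j-1}|(\tilde u_{j-1}+\tilde\theta_j\tilde r_j)\big),\qquad m_j=\tilde u_{j-1}^\top Q_j\tilde u_{j-1}.$$

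These are positive multiples of $u_j$ and $\tilde u_j$. Let $f_l=\tilde y_l-y_l=\pm dh$ and $f_j=Q_jf_{j-1}$. Let $\zeta$ be the first $j>l$ with $|y_j|\le8d$, or $l+L$ if there is none by then.

Work on $\mathcal B\cap\tilde{\mathcal B}\cap\{d\ge\delta T^{-2}\}$. In the window, $\theta_j$ and $\tilde\theta_j$ are bounded below, and $s_j=\sigma_j+\tilde\sigma_j$ satisfies $\sum s_j^2\le4\kappa$. For large $c_1$, (4) and (15) imply $|y_\zeta|\le8d$.

*Step 2: the feedback is small.* We show by induction that

$$|\tilde y_j-y_j-f_j|\le d/4\qquad(l\le j\le\zeta).\tag{16}$$

Suppose this holds before time $j\le\zeta$. Put $\alpha_j=d/|y_{j-1}|<1/8$, and abbreviate $u=u_{j-1}$, $\tilde u=\tilde u_{j-1}$. Then $|\tilde u-u|\le4\alpha_j$. Symmetry of $C_j$ gives
$$\rho_j(u^\top\tilde u+\tilde u^\top r_j)=\tilde\rho_j(u^\top\tilde u+u^\top\tilde r_j).$$
Since $r_j\perp u$ and $\tilde r_j\perp\tilde u$, it follows for small $\kappa$ that

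$$|\ln(\tilde\rho_j/\rho_j)|\le cs_j\alpha_j.\tag{17}$$

The definition of $r_j$ now gives $|\tilde\sigma_j-\sigma_j|\le c\alpha_j\nu_j/(j\rho_j)$. Since $|Q_ju|\le cj\rho_j/\nu_j$, this is at most $c\alpha_{j+1}$.

For $|\tau-\tau_*|\le1$ and $0\le\sigma\le1$, differentiation gives $|\partial_\sigma\Psi|\le2\sigma$ and
$$|\partial_\tau\Psi|=\frac{|1-t^2(1+\sigma^2)|}{1+2t+t^2(1+\sigma^2)}\le1-c_0,\qquad t=e^\tau,$$
where $c_0>0$ depends only on $\xi$.

Put $\beta_j=|\tilde\tau_j-\tau_j|/\alpha_j$. Subtract (5) for the two runs, and use $\alpha_i\le(1+\delta)\alpha_{i+1}$. We obtain
$$\beta_{l+1}\le c,\qquad\beta_{i+1}\le(1-c_0/2)\beta_i+c(s_i+s_{i+1}+\delta)\quad(l<i<j).$$
By Young's convolution inequality, $\sum_{i\le j}\beta_i^2\le c$.

Next, $Q_j\tilde u=m_j(\tilde u+\theta'\tilde r_j)$, where $\theta'=t'/(1+t')$ and $t'=t_j\tilde\rho_j/\rho_j$. By (17), $|\tilde\theta_j-\theta'|\le c(\beta_j+s_j)\alpha_j$. Hence
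$$|\tilde y_j-y_j-Q_j(\tilde y_{j-1}-y_{j-1})|\le cd\big((\beta_j+s_j)s_j+\delta\big).$$
The $Q_i$ are contractions, so the accumulated error is at most $cd(\sqrt\kappa+\delta L)$. Choosing $\kappa$ small proves (16).

*Step 3: one run escapes.* Both $|y_{\zeta-1}|$ and $|\tilde y_{\zeta-1}|$ are at least $6d$. We have (4) for the first run. For the second,
$$|\tilde y_j|\le(1+\delta)\big(1-\theta_j\tilde u_{j-1}^\top B_j\tilde u_{j-1}\big)(1+\tilde\sigma_j^2)^{1/2}|\tilde y_{j-1}|.$$
Thus, for each run, the sum of the $\hat e_j$ over $l<j\le\zeta$ is at most $c\ln(1/d)\le c\ln^2T$.

Apply Lemma 6 to $f_j$ from time $l$. Outside an event of probability $c/\Lambda$, (16) gives $|h^\top(\tilde y_\zeta-y_\zeta)|\ge d/2$. Since $|y_\zeta|\le8d$ and $|\tilde y_\zeta|\le10d$, one of $|h^\top u_\zeta|$ and $|h^\top\tilde u_\zeta|$ is at least $1/36$.

Now apply Lemma 6 from time $\zeta$ to each of these unit vectors, using the matrices $Q_j$ of its own run. The perturbations change the resulting vectors by at most $2\delta L$. Outside another event of probability $c/\Lambda$, one of the perturbed vectors keeps norm at least $1/100$ until time $l+L$. By (4), the sum of its remaining $\hat e_j$ is at most $c$.

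For large $c_1$, this contradicts (15). Therefore $P(\mathcal B\cap\tilde{\mathcal B})\le c/\Lambda$. □

**Theorem 3.** *Let $0<\xi<1$, $a,b\ge0$, $a+b>0$ and $0<\varepsilon<1$. There are $p$ and $\gamma_0>0$, depending only on $\varepsilon$, such that under (A1) and (A2), for $T\ge T_0(\varepsilon,\xi,a,b)$, algorithm (3) satisfies*

$$E\Big[\mathbf 1\{\text{admissible start}\}\cdot\#\big\{k\in[T,2T]:e_k>T^\varepsilon(\Theta/T)^{2/3}\big\}\Big]\le T^{1-\gamma_0}.\tag{18}$$

**Proof.** Markov's inequality for $\operatorname{tr}S_{3T}$ gives $P(\nu_{3T}>T^4)\le3/T$. By interpolation, $E(v^\top x_1)^4\le\Theta^{p/(p-1)}\le T^{1-\varepsilon}$. Chebyshev's inequality then gives $P(\nu_T<T/2)\le4T^{-\varepsilon}$.

Outside these events, Theorem 1 shows that at most $cLT^{1/4}\le cT^{11/12}$ values of $l$ violate the first inequality in (15). By Theorem 2 and Lemma 7, the expected number of $l\in(T,2T]$ with
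$$\sum_{l<j\le l+L}\hat e_j>c_1\ln^2T$$
is therefore at most $cT^{1-1/(5q^2)}$.

Every other window contains at most $L/\Lambda$ times with $\hat e_k>c_1\Lambda L^{-1}\ln^2T$. Each $k\in(T+L,2T]$ lies in $L$ windows. So the expected number of such times is also at most $cT^{1-1/(5q^2)}$.

At all remaining times, (4) gives
$$e_k\le\hat e_k+4\delta\le c\Lambda^{11}M^{-1}\ln^2T\le T^\varepsilon(\Theta/T)^{2/3}.$$
Take $\gamma_0=1/(6q^2)$. □

The squared sine of the angle between $w_k$ and the batch eigenvector is at most $e_k$ divided by the relative sample eigengap. At the non-exceptional times, the two directions therefore agree asymptotically whenever that gap is much larger than the threshold in (18).

## 4. Examples

### 4.1. Log-Concave and Independent-Component Inputs

Any distribution with $|x_k|^2\le\Theta$ satisfies (A2). In high dimension the influence of one sample can be much smaller than its squared norm. We show this with a barrier argument in the style of [21].

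**Theorem 4.** *Assume (A1) and $n\le DT$, with $D$ fixed. Let $x_k=C^{1/2}z_k$, where $z_k$ has mean zero and identity covariance. Suppose that $z_k$ is log-concave, or has independent coordinates whose moments of each order are uniformly bounded.*

*Then, for all fixed $p$ and $\varepsilon>0$, (A2) holds with $\Theta=T^\varepsilon$ for large $T$, uniformly in $C$. Consequently (18) holds with the threshold $T^{-2/3+\varepsilon}$.*

**Proof.** For every deterministic symmetric matrix $A$ and every $p$,

$$\|z_k^\top Az_k-\operatorname{tr}A\|_p\le c_p\ln(2n)\|A\|_F.\tag{19}$$

For independent coordinates this is [22, Lemma B.26]. An isotropic log-concave law has Poincaré constant $O(\ln(2n))$ [23]. In that case (19) follows from the $L^p$ Poincaré inequality and Borell's moment comparison for $|Az_k|$.

Let $Y=T^{\varepsilon/6}$, with $\varepsilon$ small. Let $s$ be the least integer at least $\nu_k+Y^5$. Put $G=(sI-S_k)^{-1}$ and $\phi=\operatorname{tr}CG$. Define
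$$G_i=(G^{-1}+x_ix_i^\top)^{-1}\quad(i\le k),\qquad G_{k+1}=G.$$
Each $G-G_i$ is positive semidefinite, has rank at most one, and has norm at most $Y^{-5}$. Hence $\phi-Y^{-5}\le\operatorname{tr}CG_i\le\phi$ and $\|C^{1/2}G_iC^{1/2}\|_F^2\le\phi Y^{-5}$.

Outside an event of probability smaller than every fixed power of $T^{-1}$, we have

$$\sum_{i\le k}z_iz_i^\top\preceq YkI,\qquad|x_i^\top G_ix_i-\phi|\le Y^{-3/2}\sqrt\phi+Y^{-5}\quad(i\le k+1).\tag{20}$$

The first bound is the matrix Chernoff inequality [24], after truncation at $|z_i|^2\le\sqrt Yn$. For the second, apply (19) conditionally on the other samples. Do this for each fixed integer $s\le T^3$ lying at least $Y^5$ above their top eigenvalue, and take a union bound.

By the first bound in (20), some $i\le k$ has $x_i^\top Gx_i\le Y\phi$. For this $i$, the Sherman–Morrison formula gives
$$x_i^\top G_ix_i\le1-\frac1{1+Y\phi}.$$
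The second bound now implies $\phi\le2$, and then
$$x_{k+1}^\top Gx_{k+1}\le1-\frac1{3Y}+5Y^{-3/2}<1.$$
Therefore $\nu_{k+1}<s\le\nu_k+Y^5+1$.

On the exceptional event, use $\nu_{k+1}-\nu_k\le|z_{k+1}|^2$ and (19). Finally, (19) with $A=vv^\top$ gives the second part of (A2). □

### 4.2. White Gaussian Inputs

The lower bound holds for every rule that makes one step of the form in Lemma 1 per sample. The number $\vartheta_k$ is its normalized learning rate. At the principal fixed point of (1), it equals $\xi$. The proof follows a resolvent at a moving spectral parameter, as in [25].

**Theorem 5.** *Let $x_k\sim N(0,I_n)$, $T=2n$ and $0\le\alpha<1$. Let $u_k$ be any nonanticipating sequence of unit vectors. Suppose that for $T<k\le2T$, the vector $u_k$ is within $T^{-2}$ of the normalization of $(I-\vartheta_kB_k)u_{k-1}$, where $0\le\vartheta_k\le T^{-\alpha}$. Then, for every $\varepsilon>0$ and large $T$,*

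$$E\,\#\big\{k\in[T,2T]:e_k>T^{-2(1-\alpha)/3-\varepsilon}\big\}\ge T^{1-\varepsilon}.$$

**Proof.** Choose $0<\varepsilon'<\min(\varepsilon,1-\alpha)/4$. Put
$$\eta_1=n^{(1+2\alpha)/3+\varepsilon'},\qquad\eta_2=n^{\varepsilon'}\eta_1,\qquad\lambda_k=(\sqrt n+\sqrt k)^2.$$
For $s>\lambda_k$, let $\mathfrak m_k(s)$ be the smaller root in $(0,1)$ of $s=n/\mathfrak m+k/(1-\mathfrak m)$.

We use [26, Theorems 2.5 and 2.10, Remark 2.7] in the following form. Fix $\varepsilon''>0$, a unit vector $y$, and $s$ with $\eta_1\le s-\lambda_k\le n$. Outside an event of probability smaller than every fixed power of $n^{-1}$,

$$|\nu_k-\lambda_k|\le\eta_1,\qquad\big|ny^\top(sI-S_k)^{-1}y-\mathfrak m_k(s)\big|\le n^{\varepsilon''}\big(n(s-\lambda_k)\big)^{-1/4}.\tag{21}$$

Define
$$G_{k,i}=\big((\lambda_k+\eta_1+\eta_i)I-S_k\big)^{-1}\quad(i=1,2),\qquad N_k=\eta_2G_{k,2}-\eta_1G_{k,1}.$$
When the first bound in (21) holds, $N_k$ commutes with $B_k$ and satisfies $0\preceq N_k\preceq I$ and $N_kB_k\preceq(\eta_2/n)I$. Set $N_k=0$ otherwise. All exceptional events then contribute $o(1)$ to the sums below.

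*A new sample.* Put $u=u_k$, $x=x_{k+1}$ and $G=((\lambda_{k+1}+\eta_1+\eta_i)I-S_k)^{-1}$. Then

$$u^\top(G_{k+1,i}-G_{k,i})u=\frac{(x^\top Gu)^2}{1-x^\top Gx}-(\lambda_{k+1}-\lambda_k)u^\top GG_{k,i}u.\tag{22}$$

We have $\lambda_{k+1}-\lambda_k=1+\sqrt{n/k}+O(1/n)$ and $G_{k,i}=G(I+O(1/\eta_i))$.

Apply (21) with $y=x/|x|$, together with the concentration of $|x|^2$. Expanding the equation for $\mathfrak m_k$ at its double root gives
$$1+\sqrt{n/k}-\frac1{1-x^\top Gx}\asymp\sqrt{\eta_i/n}.$$
The errors are of smaller order because $\eta_i\ge n^{1/3+\varepsilon'}$. Since $E[(x^\top Gu)^2\mid\text{past}]=u^\top G^2u$, the conditional mean of (22) is negative, of order $\sqrt{\eta_i/n}\,u^\top G^2u$.

For $i=2$, we have $u^\top G^2u\le\eta_2^{-2}$. For $i=1$ and $e_k\le\eta_1/n$, Jensen's inequality gives $u^\top G^2u\ge c\eta_1^{-2}$. So the new sample increases $u^\top Nu$ in conditional mean by at least
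$$c(n\eta_1)^{-1/2}\mathbf 1\{e_k\le\eta_1/n\}-c'(n\eta_2)^{-1/2}.$$

*A learning step.* Since $|(I-\vartheta B)u|\le1$, the step decreases $u^\top Nu$ by at most
$$2\vartheta_{k+1}u^\top N_{k+1}B_{k+1}u+2T^{-2}\le2T^{-\alpha}\min(\hat e_{k+1},\eta_2/n)+2T^{-2}.$$
Also $\hat e_{k+1}\le e_k+\ln(\nu_{k+1}/\nu_k)$, and these logarithms have bounded sum.

*Summation.* Since $0\le u^\top Nu\le1$,
$$\frac{c}{\sqrt{n\eta_1}}\,E\#\{k:e_k\le\eta_1/n\}\le c''+\frac{c'T}{\sqrt{n\eta_2}}+2T^{-\alpha}\sum_kE\min(e_k,\eta_2/n).$$
If the expected count on the left is below $T/2$, the theorem follows. Otherwise
$$\sum_kE\min(e_k,\eta_2/n)\ge cTn^{-2(1-\alpha)/3-\varepsilon'/2}.$$
Times below the threshold of the theorem contribute a negligible part of this bound. Every other time contributes at most $n^{-2(1-\alpha)/3+2\varepsilon'}$. Their expected number is thus at least $cTn^{-5\varepsilon'/2}\ge T^{1-\varepsilon}$. □

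With $\alpha=0$, Theorem 5 applies to (3), so the exponent $2/3$ in (18) cannot be increased. With $\alpha>0$, it shows that a polynomially vanishing rate has a strictly worse exponent.

### 4.3. The Role of the Perturbation

Let $n=2$, and let $x_k$ be uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$. Then (A2) holds with $\Theta=2$. Take $\delta=0$ and start from $w_T=(1,0)$. The direction never changes.

By Donsker's theorem, with probability bounded below, the second axis has received at least $\sqrt T$ more samples than the first throughout $[T,2T]$. On that event $e_k\ge cT^{-1/2}$ at all these times. Theorem 3 is therefore false with $\delta=0$.

## 5. Conclusion

For i.i.d. log-concave or independent-component inputs of dimension $O(T)$, the perturbed online GALR algorithm follows batch PCA with relative error $T^{-2/3+\varepsilon}$ at most times in $[T,2T]$. This holds from every admissible start, for every covariance matrix, and for every $0<\xi<1$. The exponent is optimal among the single-step rules of Theorem 5, and it is lost when the learning rate vanishes polynomially.

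The upper bound concerns typical times. It does not give the same rate at every time or for the mean error. Several components and a forgetting factor are also not treated.

## References

[1] Oja, E. (1982) Simplified Neuron Model as a Principal Component Analyzer. *Journal of Mathematical Biology*, **15**, 267-273.

[2] Zufiria, P.J. (2002) On the Discrete-Time Dynamics of the Basic Hebbian Neural-Network Node. *IEEE Transactions on Neural Networks*, **13**, 1342-1352.

[3] Yi, Z., Ye, M., Lv, J.C. and Tan, K.K. (2005) Convergence Analysis of a Deterministic Discrete Time System of Oja's PCA Learning Algorithm. *IEEE Transactions on Neural Networks*, **16**, 1318-1328.

[4] Lv, J.C., Yi, Z. and Tan, K.K. (2006) Global Convergence of Oja's PCA Learning Algorithm with a Non-Zero-Approaching Adaptive Learning Rate. *Theoretical Computer Science*, **367**, 286-307.

[5] Zhu, Z., Ye, W.Z. and Kuang, H.J. (2021) Convergence Analysis of a Kind of Deterministic Discrete-Time PCA Algorithm. *Advances in Pure Mathematics*, **11**, 408-426.

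[6] Chatterjee, C., Kang, Z. and Roychowdhury, V.P. (2000) Algorithms for Accelerated Convergence of Adaptive PCA. *IEEE Transactions on Neural Networks*, **11**, 338-355.

[7] Monnez, J.-M. and Skiredj, A. (2021) Widening the Scope of an Eigenvector Stochastic Approximation Process and Application to Streaming PCA and Related Methods. *Journal of Multivariate Analysis*, **182**, 104694.

[8] Jain, P., Jin, C., Kakade, S.M., Netrapalli, P. and Sidford, A. (2016) Streaming PCA: Matching Matrix Bernstein and Near-Optimal Finite Sample Guarantees for Oja's Algorithm. *Proceedings of COLT*.

[9] Allen-Zhu, Z. and Li, Y. (2017) First Efficient Convergence for Streaming k-PCA: A Global, Gap-Free, and Near-Optimal Rate. *Proceedings of FOCS*.

[10] Gu, A., Kumar, S., Tian, K. and Yang, C. (2026) Gap-Free Streaming PCA Beyond Rank-One Updates: Near-Optimal Rates and Applications to Differential Privacy. arXiv:2609.26508.

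[11] Dey, A. (2026) The Phase Transition in Online PCA Depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.

[12] Hardt, M. and Price, E. (2014) The Noisy Power Method: A Meta Algorithm with Applications. *Advances in Neural Information Processing Systems*, **27**.

[13] Adil, D. and Saranurak, T. (2024) Decremental $(1+\epsilon)$-Approximate Maximum Eigenvector: Dynamic Power Method. arXiv:2402.17929.

[14] Johnstone, I.M. (2001) On the Distribution of the Largest Eigenvalue in Principal Components Analysis. *Annals of Statistics*, **29**, 295-327.

[15] Chatterjee, S. (2014) *Superconcentration and Related Topics*. Springer.

[16] Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020) Noise Sensitivity of the Top Eigenvector of a Wigner Matrix. *Probability Theory and Related Fields*, **177**, 1103-1135.

[17] Wang, H. Resampling Sensitivity of High-Dimensional PCA. arXiv:2212.14531.

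[18] Cycon, H.L., Froese, R.G., Kirsch, W. and Simon, B. (1987) *Schrödinger Operators*. Springer.

[19] Jin, C., Ge, R., Netrapalli, P., Kakade, S.M. and Jordan, M.I. (2017) How to Escape Saddle Points Efficiently. *Proceedings of ICML*.

[20] Cryan, M., Guo, H. and Mousa, G. (2021) Modified Log-Sobolev Inequalities for Strongly Log-Concave Distributions. *Annals of Probability*, **49**, 506-525.

[21] Batson, J., Spielman, D.A. and Srivastava, N. (2012) Twice-Ramanujan Sparsifiers. *SIAM Journal on Computing*, **41**, 1704-1721.

[22] Bai, Z. and Silverstein, J.W. (2010) *Spectral Analysis of Large Dimensional Random Matrices*. 2nd Edition, Springer.

[23] Klartag, B. (2023) Logarithmic Bounds for Isoperimetry and Slices of Convex Sets. *Ars Inveniendi Analytica*, Paper No. 4.

[24] Tropp, J.A. (2012) User-Friendly Tail Bounds for Sums of Random Matrices. *Foundations of Computational Mathematics*, **12**, 389-434.

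[25] von Soosten, P. and Warzel, S. (2019) Random Characteristics for Wigner Matrices. *Electronic Communications in Probability*, **24**.

[26] Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014) Isotropic Local Laws for Sample Covariance and Generalized Wigner Matrices. *Electronic Journal of Probability*, **19**. arXiv:1308.5729.
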